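# Effective Resistance and the Optimal Reconstruction of Low-Rank Videos with Moving Patches of Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific videos, such as maps of the ionosphere, often have large missing patches that move over time. Existing methods fill them by combining low rank with temporal smoothing, but the best achievable accuracy has not been known. We determine it for videos of rank $r\ge2$ with Gaussian autoregressive factors. The masks define an electrical network, and the optimal mean squared error at a pixel is governed by $(r-1)/2$ times an effective resistance. The lower bound holds for every mask sequence. For noiseless patch masks of any shape and motion, a semidefinite program attains it whenever all resistances are below an inverse polylogarithm. The constant is sharp, apart from a local term that is never of larger order. With noise and dense observed regions, the bound is attained up to logarithms. In particular, a patch of an $n\times n$ video can be recovered after being hidden for nearly $n$ correlation times, in a setting where nuclear-norm completion with temporal smoothing is asymptotically no better than imputing zero. The main tool is a tightness theorem for semidefinite synchronization of rotations on every graph of small resistance diameter.

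## 1 Introduction

### 1.1 Introduction to Patch Missingness

Global maps of ionospheric total electron content are computed from ground receivers, so they are blank over most of the oceans. In Sun-fixed coordinates the blank regions travel across the map as the Earth turns. Sun et al. [1] treated these maps as a video with low-rank frames and observed that softImpute [2] fills the patches poorly. Their method, VISTA, adds a temporal penalty and auxiliary data.

The theory in [1] concerns convergence to a stationary point, and it leaves the statistical question open. Given a sequence of masks, how accurately can each missing pixel be recovered, and can this be done efficiently? That paper also suggests that imposing low rank directly might improve on the convex penalty. We address both points in a model of the latent Markov type that it mentions.

### 1.2 Video Reconstruction Problem

We call the $m$ rows and $n$ columns of a frame its *lines*. Line $a$ carries a factor $w_a(t)\in\mathbb R^r$ at times $t=1,\dots,T$. The factors of different lines are independent stationary processes with
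$$w_a(t+1)=\rho\,w_a(t)+\sqrt{1-\rho^2}\,z_a(t+1),\qquad z_a(t)\ \text{i.i.d. }N(0,I_r).$$
The rank $r\ge2$ and the correlation $\rho\in(0,1)$ are known. The frames are
$$X_t(i,j)=\langle w_i(t),w_j(t)\rangle/\sqrt r ,$$
so each pixel has variance one. Given deterministic masks $\Omega_1,\dots,\Omega_T$, we observe $X_t$ on $\Omega_t$ with independent $N(0,\sigma^2)$ errors, $\sigma\ge0$. Let $\mathrm{mmse}_t(i,j)$ be the least mean squared error of any estimator of $X_t(i,j)$ that uses the whole video.

Patches defeat the two usual sources of information.

1. They can cut a frame into pieces that share no row or column. Changing the sign of all factors in one piece does not change the observed frame. So a pixel whose row and column belong to different pieces has conditional mean zero given that frame.
2. They hide a pixel for many frames in a row, while its autocorrelation at lag $k$ is only $\rho^{2k}$.

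Such a pixel can nevertheless be recovered. What is missing is one rotation between two pieces, and every line carries a little information about it from frame to frame. We show that this information combines by the laws of electrical conduction.

### 1.3 Literature Review on Dynamic Completion and Synchronization

Error bounds for dynamic matrix completion are known under random sampling [3, 4]. Subspace tracking allows moving missing sets, subject to conditions on their size and motion [5]. For one matrix with a deterministic pattern, there are characterizations of identifiability [6] and of asymptotic recoverability [7], and sufficient conditions for convex methods [8]. The closest statistical result is by Chen, Xi and Yu [9], who express entrywise error through effective resistance for static additive and rank-one matrices. To our knowledge, no earlier work determines the optimal error for general moving masks at higher rank.

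Aligning overlapping pieces is a group synchronization problem, and the semidefinite relaxation we use is standard [10, 11]. Resistance governs the linear version of that problem [12] and gives a Cramér–Rao bound for rotations [13]. Tightness and optimality of the relaxation are well understood on complete and random graphs [14, 15]. On general graphs, guarantees such as [16] use the algebraic connectivity, and so need polynomially small noise on lattices. Lattices have been treated by other methods in [17, 18]. Networks that come from videos are long and irregular, so we need a new guarantee, in which resistance replaces the spectral gap.

## 2 Methodology

We define the network in Section 2.1, give the algorithm in Section 2.2, and state the results in Section 2.3. Throughout, $N=(m+n)T$, $\|\cdot\|$ is the operator norm, $\mathrm{sk}(M)=(M-M^\top)/2$, and $C$ denotes absolute constants.

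### 2.1 The Network of a Mask Sequence

View $\Omega_t$ as a bipartite graph on the lines. A line is *seen* in frame $t$ if it has an observed entry there. An *island* is a connected component of the seen lines of one frame. Island $p$ has $s_p$ lines. We assume that the video has at least two islands.

The vertices of the network are the islands of all frames. For each line $a$ and each two successive frames $t<t'$ in which it is seen, there is an edge $e$ from the island $e^-$ containing $a$ at time $t$ to the island $e^+$ containing it at time $t'$. Put
$$w_e^-=w_a(t),\quad w_e^+=w_a(t'),\quad \rho_e=\rho^{t'-t},\quad \kappa_e=\frac{\rho_e}{1-\rho_e^2},\quad c_e=\frac{\rho_e^2}{1-\rho_e^2}.$$
We call $c_e$ the *conductance* of $e$. The log-density of the seen factors is
$$\sum_e\kappa_e\langle w_e^-,w_e^+\rangle+(\text{a function of their lengths}).\tag{1}$$

For a function $u$ on the islands, let $\nabla_eu=u_{e^-}-u_{e^+}$ and $\mathcal E(u)=\sum_ec_e|\nabla_eu|^2$, with the Frobenius norm for matrix values. The effective resistance $\mathcal R$ and the resistance diameter $R$ are defined by
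$$1/\mathcal R(p,q)=\min\{\mathcal E(u):u_p-u_q=1\},\qquad R=\max_{p,q}\mathcal R(p,q).$$
Taking $u$ to be the indicator of $p$ gives
$$\mathcal R(p,q)\ge(1-\rho^2)/(2s_p)\qquad(q\ne p).\tag{2}$$

### 2.2 Description of the Algorithm

The algorithm first computes, for each island, a *chart*: estimates $\hat w_a(t)$ of its factors up to one unknown orthogonal matrix. Fix a number $\ell\ge r\log N/(1-\rho)$. We consider two settings.

**(P) Patch masks.** Here $\sigma=0$. In each frame, the seen rows and the seen columns can be split into groups of at least $r$ lines, so that $\Omega_t$ is a union of products of groups. The groups may change from frame to frame. This assumption restricts only the resolution of the masks.

Almost surely the factors of each group span $\mathbb R^r$. Repeated use of the pseudoinverse identity $X_{IJ'}=X_{IJ}X_{I'J}^{+}X_{I'J'}$ then completes the block of each island. Suppose the island has $k$ rows and at most $k$ columns; otherwise transpose it. The chart consists of the rows of $\hat U$ and $\hat V$, where $\hat U\hat V^\top/\sqrt r$ is the completed block and $\hat U^\top\hat U=kI$.

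**(D) Dense noisy islands.** Here $\sigma\le\ell$. In each island $p$, every line has at least $s_p/\ell$ observed entries. The normalized adjacency matrix of the island, $P_{ab}=\mathbf 1_{a\sim b}/\sqrt{\deg a\deg b}$, has second largest eigenvalue at most $1-1/\ell$. This allows scattered missingness inside islands.

Let $\psi_1$ be the positive unit top eigenvector of $P$. Let $M_{ab}=\sqrt r\,P_{ab}y_{ab}$, where $y_{ab}=y_{ba}$ is the observed value, and let $\Psi$ hold the top $r$ orthonormal eigenvectors of $M$. The chart vector $\hat w_a$ is row $a$ of $\Psi$ divided by $\psi_1(a)$.

**Algorithm 1.**

1. Compute a chart for each island.
2. Discard the edges with $c_e<N^{-10}$. For the others, set $Y_e=\kappa_e\hat w_e^-(\hat w_e^+)^\top$.
3. Over matrices $H$ with $r\times r$ blocks indexed by islands, solve
$$\max\ \sum_e\langle Y_e,H_{e^-e^+}\rangle\quad\text{subject to}\quad H\succeq0,\ \ H_{pp}=I\ \text{for all }p.\tag{3}$$
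4. Factor the solution as $H_{pq}=x_px_q^\top$, and replace each vector $\hat w$ of island $p$ by $x_p^\top\hat w$. For an unseen line, combine the vectors at its nearest sightings with the coefficients of the autoregressive conditional mean.
5. Output as $\hat X_t(i,j)$ the inner product of the row and column vectors divided by $\sqrt r$, clipped to $[-N,N]$.

Apart from one semidefinite program of polynomial size, the algorithm uses only linear algebra. Its output does not change if a chart is rotated.

### 2.3 Theoretical Properties of the Algorithm

We say that pixel $(i,j)$ of frame $t$ *lies between $p$ and $q$* if its row belongs to island $p$ and its column to a different island $q$ of that frame. The first result applies to every estimator.

**Theorem 2.1.** *For every mask sequence and every $\sigma\ge0$, a pixel between $p$ and $q$ satisfies*
$$\mathrm{mmse}_t(i,j)\ \ge\ \frac{(r-1)/2}{\mathcal R(p,q)^{-1}+3r(1-\rho)^{-2}} .$$

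The proof is in Section A.1 of the Supplement.

To match this bound we must understand (3) on an arbitrary graph. The next theorem does not refer to videos. Write $\|Y\|_c^2=\sum_e\|Y_e\|_F^2/c_e$. The *unit-current potential* from $p$ to $q$ is the function $\phi$ such that $\sum_ec_e\nabla_e\phi\,\nabla_eu=u_p-u_q$ for all $u$. It satisfies $\mathcal E(\phi)=\mathcal R(p,q)$ and $|\nabla_e\phi|\le\mathcal R(p,q)$.

**Theorem 2.2.** *Consider a connected multigraph with at most $N\ge3$ vertices, at most $N$ edges, and conductances $c_e\ge N^{-11}$. Let $\Lambda\ge r\log N$. Let the $r\times r$ matrices $Y_e$ be functions of a standard Gaussian vector $\xi$ such that:*

*(a) $\|Y_e\|\le\Lambda\sqrt{c_e}$ and $\|Y(\xi)-Y(\xi')\|_c\le\Lambda|\xi-\xi'|$;*

*(b) $\mathbb EY_e=c_eI$, and $(QY_eQ^\top)_e$ has the same law as $(Y_e)_e$ for every $Q\in O(r)$;*

*(c) $\mathbb E\big\|\mathbb E[Y_e\mid Y_f,\ f\ne e]\big\|\le\Lambda c_e$.*

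*If $R\le1/(C\Lambda^8)$, then with probability at least $1-N^{-90}$ problem (3) has a unique solution, it has rank $r$, and $\max_{p,q}\|H_{pq}-I\|\le C\Lambda^3\sqrt R$. Moreover, if $\phi$ is the unit-current potential from $p$ to $q$, then*
$$\mathbb E\Big\|H_{pq}-I-\sum_e\nabla_e\phi\ \mathrm{sk}(Y_e)\Big\|_F^2\le C\Lambda^{13}R\ \mathcal R(p,q).\tag{4}$$

The proof is in Section A.2. No single edge or path needs to be informative, and the rotations need not commute. The semidefinite program still behaves like the linear estimator given by the electrical current. This leads to the main result.

Let $\pi_a(t)\in[0,1]$ be the fraction of the variance of $w_a(t)$ explained by the values of $w_a$ at the times when $a$ is seen. Let $\varepsilon=C_0\ell^{C_0}\sqrt R$, where $C_0$ is a large absolute constant.

**Theorem 2.3.** *Assume (P) and $\varepsilon\le1$. For every pixel between islands $p$ and $q$, Algorithm 1 satisfies*
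$$\Big(\mathbb E\big[\hat X_t(i,j)-X_t(i,j)\big]^2\Big)^{1/2}\le(1+\varepsilon)\sqrt{\tfrac{r-1}2\,\mathcal R(p,q)}+C\sqrt{\frac r{s_p}+\frac r{s_q}} .\tag{5}$$
*For every pixel of the video,*
$$1-\pi_i(t)\pi_j(t)\le\mathrm{mmse}_t(i,j)\le\mathbb E\big[\hat X_t(i,j)-X_t(i,j)\big]^2\le1-\pi_i(t)\pi_j(t)+\varepsilon^2.\tag{6}$$

The proof is in Section A.3.

Fix $\rho$ and let $\varepsilon\to0$. By (2), the last term of (5) never changes the order, so the optimal error between islands is of order $r\mathcal R(p,q)$. If also $\min(s_p,s_q)\mathcal R(p,q)\to\infty$, then Theorems 2.1 and 2.3 give
$$\boxed{\ \mathrm{mmse}_t(i,j)=(1+o(1))\,\frac{r-1}{2}\,\mathcal R(p,q)\ }\tag{7}$$
and Algorithm 1 attains this value. The remaining pixels are simpler. Those inside an island are determined by their frame, and for those on an unseen line (6) is asymptotically exact.

The condition $\varepsilon\to0$ is close to necessary. Fix $r$ and $\rho$, and suppose that some $k$ lines are seen in every frame, as the land rows are under the Earth's rotation. Let $R_*$ be the largest resistance between two islands of the same frame. Sending current evenly along the $k$ lines gives $R\le6R_*+3T/(\rho^2k)$. So for $T\le k/\log^CN$, uniformly consistent imputation of the pixels with a seen row and column requires $R_*\to0$, and it is achieved once $R_*\log^CN\to0$. For longer videos, the upper bounds apply to any window of frames, with the resistances of that window.

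Noise changes the answer by at most a power of $\ell$.

**Theorem 2.4.** *Assume (D) and $\varepsilon\le1$. Then (6) holds, and for every pixel between $p$ and $q$ the mean squared error of Algorithm 1 is at most $C\ell^C\mathcal R(p,q)$.*

This is also proved in Section A.3.

## 3 Analytical Studies

### 3.1 Three Patterns of Missingness

We evaluate the resistance for three mask sequences. In each, $m=n\to\infty$, $\sigma=0$, and $r$ and $\rho$ are fixed.

1. **A long outage.** Frames $0$ and $L$ are complete. In between, only two diagonal $n/2\times n/2$ blocks are observed. The network is a cycle of $2L$ links, each of conductance $n\rho^2/(1-\rho^2)$. If $L\le n/\log^Cn$ and $t,L-t\to\infty$, then every hidden pixel of frame $t$ has
$$\mathrm{mmse}_t(i,j)=(1+o(1))\,(r-1)\,\frac{1-\rho^2}{\rho^2}\,\frac{t(L-t)}{Ln}.$$
Each pixel forgets its past in $O(1)$ frames, yet it can be recovered for nearly $n$ frames.

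2. **Rotating continents.** The upper half of the rows sees an arc of columns, and the lower half sees the opposite arc. Two gaps of $g$ columns separate the arcs, and the mask rotates by one column per frame. The network is a ladder whose rails and rungs have conductances of orders $n$ and $\rho^{2g}$. Suppose $\rho^{-g}\le\sqrt n/\log^Cn$. A window of $\rho^{-g}\sqrt n$ frames has $R=O(\rho^{-g}/\sqrt n)$. Tent functions of that width, with opposite signs on the two rails, show that longer videos do no better. So the optimal error between the continents is of order $\rho^{-g}/\sqrt n$.

3. **Many small islands.** Each frame shows $n/s$ diagonal $s\times s$ blocks, shifted cyclically by $s/2$ in alternate frames, and $T=n/s$. The network is a square lattice on a cylinder, so $R=O(\log(n)/s)$. With $s=\log^Cn$ every pixel is imputed consistently, although nothing outside a thin diagonal band is ever observed.

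### 3.2 Methodology Comparison

At its default operating rank and without auxiliary data, the VISTA objective is equivalent to
$$\frac12\sum_t\|P_{\Omega_t}(X_t-M_t)\|_F^2+\lambda_1\sum_t\|M_t\|_*+\frac{\lambda_2}2\sum_t\|M_t-M_{t-1}\|_F^2,\tag{8}$$
where $P_{\Omega_t}$ keeps the observed entries and $\|\cdot\|_*$ is the nuclear norm.

**Theorem 3.1.** *In pattern 1, let $\hat M$ minimize (8) for any $\lambda_1\ge0$ and $\lambda_2>0$, possibly chosen from the data. Its mean squared error, averaged over the hidden pixels, is at least $1-CL^{-1/3}/(1-\rho)$.*

The proof is in Section A.4. For $1\ll L\le n/\log^Cn$, the convex objective is thus asymptotically no better than imputing zero, while Algorithm 1 has error $O(L/n)$.

## 4 Conclusion

In the autoregressive factor model, the difficulty of filling a moving patch is measured by an effective resistance that can be computed from the masks alone. Completing each island at the true rank and aligning the islands by one semidefinite program attains this limit. In this model, then, imposing low rank directly can make the difference between consistent imputation and none.

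The results have three limitations. The sharp constant is proved only without noise. The upper bounds assume that $R$ is below an inverse polylogarithm, and we do not determine the error when resistances are of order one. Finally, the factors are isotropic, which is the prior that matches the ridge penalty of [1]. With unequal factor variances, a single island carries some information about its own rotation, and the optimal error may be smaller.

## Supplement

## A Proof of Theoretical Results

We use Gaussian concentration, the Gaussian Poincaré inequality, the Davis–Kahan theorem and standard sample covariance bounds [19]. We also use repeatedly that a matrix commuting with all of $O(r)$ is a multiple of $I$.

### A.1 Proof of Theorem 2.1

Let row $i$ and column $j$ be seen in frame $t$, and write $w_i,w_j$ for their factors at that time. Put $\nu=r(r-1)/2$. For real numbers $f_e$ define
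$$\Xi_f=\sum_ef_e\kappa_e\,\mathrm{sk}\big(w_e^-(w_e^+)^\top\big).$$

**Lemma A.1.** *The variable $w_i^\top\Xi_fw_j$ is uncorrelated with $\langle w_i,w_j\rangle$, and*
$$\mathbb E(w_i^\top\Xi_fw_j)^2\le\nu\Big(\sum_ec_ef_e^2+\frac{2r}{(1-\rho)^2}\max_ef_e^2\Big).$$

*Proof.* The factor processes are reversible. Generate lines $i$ and $j$ outward from time $t$, and the other lines forward in time. If $x_e$ is the end of $e$ generated first, the other end is $\rho_ex_e+\sqrt{1-\rho_e^2}\,z_e$ with a fresh Gaussian $z_e$. With $G=\mathrm{sk}(w_iw_j^\top)$,
$$w_i^\top\Xi_fw_j=\sum_e\pm f_e\sqrt{c_e}\ x_e^\top Gz_e .$$
Given $(w_i,w_j)$, the terms are martingale differences. This proves the first claim, and shows that the second moment is $\sum_ec_ef_e^2\,\mathbb E|G^\top x_e|^2$.

Off lines $i$ and $j$, we have $\mathbb E|G^\top x_e|^2=\mathbb E\|G\|_F^2=\nu$. Also $\mathbb E|G^\top w_i|^2=(r-1)\mathbb E|w_i|^4/4=\nu(1+r/2)$. So on these two lines $\mathbb E|G^\top x_e|^2=\nu(1+r\rho^{2k_e}/2)$, where $x_e$ is $k_e$ frames away from $t$. On each of the four half-lines, $\sum_ec_e\rho^{2k_e}\le(1-\rho)^{-2}$. ∎

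Assume $\mathcal R(p,q)<\infty$ or, otherwise, read $1/\mathcal R(p,q)$ as $0$. Choose $u$ with $u_p-u_q=1$ and $\mathcal E(u)=1/\mathcal R(p,q)$, taking values in $[0,1]$. For a skew matrix $\Theta$, multiply the factors of each island $v$ by $\exp(\delta u_v\Theta)$. This preserves Lebesgue measure, all lengths and all observations. Hence it preserves any square-integrable estimator $\hat X$ of $X=X_t(i,j)$.

Put $g=w_i^\top\Theta w_j$. At $\delta=0$, the derivatives of $X$, of $g$ and of the log-density (1) are
$$-g/\sqrt r,\qquad-w_i^\top\Theta^2w_j,\qquad-\langle\Theta,\Xi_{\nabla u}\rangle .$$
Differentiating the change-of-variables formula for $\mathbb E[(X-\hat X)g]$ gives
$$\mathbb Eg^2/\sqrt r=\mathbb E\Big[(X-\hat X)\big(-w_i^\top\Theta^2w_j-g\langle\Theta,\Xi_{\nabla u}\rangle\big)\Big].$$
Sum over an orthonormal basis of skew matrices, for which $\sum\Theta^2=-\frac{r-1}2I$:
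$$\nu/\sqrt r=\mathbb E\Big[(X-\hat X)\Big(\tfrac{r-1}2\langle w_i,w_j\rangle-w_i^\top\Xi_{\nabla u}w_j\Big)\Big].$$
By Lemma A.1, the second factor has second moment at most $\nu\big(\frac{r-1}2+\mathcal R(p,q)^{-1}+2r(1-\rho)^{-2}\big)$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Theorem 2.2

We turn the noise on gradually and follow the maximizer. The difficulty is that the maximizer depends on all of the noise. We handle this by controlling a family of linear statistics of the realigned noise that is closed under differentiation.

The plan is modeled on Uhlenbeck's continuity method for Coulomb gauges [20]. The cancellation in Step 2 is a discrete relative of Wente's inequality [21], and a similar two-sided variance bound appears in [22].

For matrices $M_k$, let $v(M_k)=\max\big(\|\sum M_kM_k^\top\|,\|\sum M_k^\top M_k\|\big)^{1/2}$. This is a norm on families, and $v(\sum_l\alpha_{kl}M_l)\le\|\alpha\|\,v(M_l)$. Suppose $F(\xi)$ is a Lipschitz matrix function with at most $D$ rows and columns, and $v(\partial_kF)\le v_0$ almost everywhere. Then
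$$\mathbb P\big(\|F-\mathbb EF\|>v_0(C\sqrt{\log2D}+x)\big)\le e^{-x^2/2}.\tag{9}$$
Indeed, Pisier's inequality [23] gives $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\mathbb E\|\sum_k\xi'_k\partial_kF(\xi)\|$ for an independent copy $\xi'$. The bound for matrix Gaussian series [24, Theorem 4.1.1] makes this at most $Cv_0\sqrt{\log2D}$. Gaussian concentration applies because $\|F-\mathbb EF\|$ is $v_0$-Lipschitz.

Put $\Gamma=C_1\Lambda^3$ and $\eta=\Gamma\sqrt R$, where $C_1$ is large compared with the constants $C$ in Steps 1–5. The hypothesis on $R$ lets us assume $\eta\le1/(C_1\Lambda)$. By (a) and (b), $c_e\le\Lambda^2$, so resistances between distinct vertices are at least $1/(N\Lambda^2)$. Hence $N\ge\Lambda^6$, and these resistances are at least $N^{-2}$. Fix $p\ne q$.

**Step 1: a certificate.** For $h_v\in O(r)$ with $h_q=I$, put $Z_e=h_{e^-}Y_eh_{e^+}^\top$. The matrix with blocks $H_{vv'}=h_v^\top h_{v'}$ has objective value $\sum_e\operatorname{tr}Z_e$. As a function of $h$, this is critical exactly when
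$$\sum_e\nabla_eu\ \mathrm{sk}(Z_e)=0\quad\text{for every real function }u.\tag{10}$$
For vectors $x_v\in\mathbb R^r$ define
$$S(x)=\sum_e\big(x_{e^-}^\top Z_ex_{e^-}+x_{e^+}^\top Z_ex_{e^+}-2x_{e^-}^\top Z_ex_{e^+}\big).$$
For matrices $x_v$, sum this over the columns. Under (10), adding a constant to $x$ does not change $S$.

Call $Y$ *regular* if some critical $h$ has $S(x)>0$ for all nonconstant $x$. Every feasible matrix in (3) has blocks $h_v^\top x_vx_{v'}^\top h_{v'}$ with $x_vx_v^\top=I$, and its objective value is $\sum_e\operatorname{tr}Z_e-S(x)/2$. So for regular $Y$, the unique solution of (3) is $(h_v^\top h_{v'})$.

Along $h_v\mapsto e^{\delta\theta_v}h_v$ with $\theta_v$ skew, the second derivative of the objective is $-S(\theta)$. By the implicit function theorem, the regular set is open and $h$ is smooth on it. Denote derivatives in a direction $\dot Y$ by dots, and write $\dot h_v=\theta_vh_v$. Then
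$$\dot Z_e=h_{e^-}\dot Y_eh_{e^+}^\top+\theta_{e^-}Z_e-Z_e\theta_{e^+}.\tag{11}$$
Differentiating (10) gives $\sum_e\operatorname{tr}(\nabla_e\theta\,\dot Z_e)=0$, that is, $S(\theta)=\sum_e\operatorname{tr}(\nabla_e\theta\,h_{e^-}\dot Y_eh_{e^+}^\top)$. Recall that $\|\nabla_e\theta\|_F^2\le R\,\mathcal E(\theta)$. Therefore, whenever $S\ge\mathcal E/2$,
$$\mathcal E(\theta)^{1/2}\le2\|\dot Y\|_c,\qquad\text{and}\qquad\|\nabla_e\theta\|_F\le2R\|\dot Y_e\|_F\ \text{ if only }Y_e\text{ varies}.\tag{12}$$

**Step 2: tests.** Let $(\tau^\alpha)$ be an $\mathcal E$-orthonormal basis of the real functions vanishing at $q$, and let $\tau_v=(\tau_v^\alpha)_\alpha$. Then
$$|\tau_v|^2=\mathcal R(v,q)\le R,\qquad\sum_ec_e\nabla_e\tau\,\nabla_e\tau^\top=I .$$
A *test* is a family of matrices $J=(J_e)$ with $v(\sqrt{c_e}J_e)\le1$. A *centering* is a family of numbers $\mu_e$ with $|\mu_e-c_e|\le c_e/4$. Given both, put
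$$\Delta_e=Z_e-\mu_eI,\qquad\Phi_J=\sum_eJ_e\otimes\Delta_e .$$

One test controls $S$. Let $\omega_e=\tau_{e^+}\tau_{e^-}^\top-\tau_{e^-}\tau_{e^+}^\top$. Let $\bar\omega$ be its entrywise projection, in $\ell^2(c)$, onto the orthogonal complement of the gradients $\nabla u$. We have
$$\omega_e=(\tau_{e^-}+\tau_{e^+})\nabla_e\tau^\top-\nabla_e(\tau\tau^\top),$$
and the projection removes the last term. So $\sum_ec_e|\bar\omega_ey|^2\le4R|y|^2$ for every $y$. Since $\bar\omega_e$ is skew, the same bound holds for its transpose. Hence
$$J_e^0=\big(\nabla_e\tau\,\nabla_e\tau^\top+\bar\omega_e\big)/(3\sqrt R)$$
is a test.

For $x_v=(\tau_v^\top\otimes I)z$, we have $\mathcal E(x)=|z|^2$ and $S(x)=z^\top\sum_e(\nabla_e\tau\nabla_e\tau^\top+\omega_e)\otimes Z_e\,z$. In this quadratic form $\omega_e$ pairs only with $\mathrm{sk}(Z_e)$, so (10) lets us replace $\omega$ by $\bar\omega$. Thus
$$S(x)=\sum_e\mu_e|\nabla_ex|^2+3\sqrt R\ z^\top\Phi_{J^0}z.\tag{13}$$

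Generation $0$ consists of $J^0$ and the scalar test $J^1_e=\nabla_e\phi/\sqrt{\mathcal R(p,q)}$. Each test $J$ has four *children*,
$$R^{-1/2}\tau_{e^\pm}\otimes J_e\qquad\text{and}\qquad R^{-1/2}\tau_{e^\pm}^\top\otimes J_e ,$$
which are again tests. We stop at generation $k_0=\lceil\log_2N\rceil$. This gives $O(N^2)$ tests, each of dimension at most $\exp(C\log^2N)$.

We work on the convex set $\mathcal Y=\{Y:\|Y_e\|\le\Lambda\sqrt{c_e}\text{ for all }e\}$. There $\|J_e\|\le c_e^{-1/2}$ and $\|\Delta_e\|\le3\Lambda\sqrt{c_e}$, so every test satisfies
$$\|\Phi_J\|\le3N\Lambda\le2^{k_0}\Gamma.\tag{14}$$

**Step 3: a Lipschitz control function.** Call the following matrices *monitored*: $2^{-k}\Phi_J$ for each $J$ of generation $k<k_0$, and $(h_v-I)/|\tau_v|$ for each $v\ne q$. For regular $Y$ put
$$\mathcal N_\mu(Y)=\min\Big(1,\ \Gamma^{-1}\max_{F\text{ monitored}}\|F\|\Big),$$
and put $\mathcal N_\mu(Y)=1$ otherwise. Where $\mathcal N_\mu<1$, equation (13) gives $S\ge\mathcal E/2$. By compactness of $O(r)$, limits of such points are regular. So $\mathcal N_\mu$ is continuous on $\mathcal Y$.

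We claim that, where $\mathcal N_\mu<1$, every monitored $F$ satisfies
$$v(\partial F)\le C\sqrt r,\tag{15}$$
with partial derivatives taken in $\|\cdot\|_c$-orthonormal coordinates. For $(h_v-I)/|\tau_v|$, this follows from $\|\theta_v\|_F\le2|\tau_v|\|\dot Y\|_c$.

For a test $J$ of generation $k$, write $\theta_v=\sum_\alpha\tau_v^\alpha\Theta_\alpha$, so that $\sum_\alpha\|\Theta_\alpha\|_F^2=\mathcal E(\theta)$. By (11),
$$\dot\Phi_J=\sum_eJ_e\otimes\big(h_{e^-}\dot Y_eh_{e^+}^\top+\mu_e\nabla_e\theta\big)+\sum_\alpha\big[(I\otimes\Theta_\alpha)\Phi_\alpha^--\Phi_\alpha^+(I\otimes\Theta_\alpha)\big],\tag{16}$$
where $\Phi^\pm_\alpha=\sum_e\tau^\alpha_{e^\pm}J_e\otimes\Delta_e$. Stacking the $\Phi_\alpha^\pm$ in a column or a row gives $\sqrt R\,\Phi_{J'}$ for a child $J'$. Hence
$$v(\Phi^\pm_\alpha)\le2^{k+1}\eta,\tag{17}$$
where (14) is used if $k+1=k_0$.

Let $E_{ab}$ be the $r\times r$ matrix units. Equation (16) is a linear combination of the matrices $\sqrt{c_e}J_e\otimes E_{ab}$, $(I\otimes E_{ab})\Phi^-_\alpha$ and $\Phi^+_\alpha(I\otimes E_{ab})$. By (17), this family has $v\le C\sqrt r\,2^k$. By (12), the coefficient vector is a linear function of $\dot Y$ of norm at most $C$. This proves (15).

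In particular, $\mathcal N_\mu$ is $C\sqrt r/\Gamma$-Lipschitz on $\mathcal Y$.

**Step 4: self-improvement.** Let $Y$ satisfy (a)–(c), and suppose $\mathbb P(\mathcal N_\mu\le\frac12)\ge\frac12$. We show that some centering $\mu'$ satisfies
$$|\mu'_e-c_e|\le C\eta\Lambda c_e,\qquad\mathbb P(\mathcal N_{\mu'}\le\tfrac14)\ge1-N^{-90}.\tag{18}$$

By Step 3 and (a), Gaussian concentration gives $\mathbb P(\mathcal N_\mu>0.6)\le N^{-100}$. Let $\chi$ be the function of $\mathcal N_\mu$ that equals $1$ up to $0.7$, equals $0$ from $0.9$ on, and is linear in between. For monitored $F$, the product $\chi F$, extended by zero, is Lipschitz in $\xi$. Its derivatives satisfy
$$v(\partial(\chi F))\le C\sqrt r\Lambda+\Gamma\cdot C\sqrt r\Lambda/\Gamma\le C\sqrt r\Lambda .$$
So by (9), with probability at least $1-N^{-90}$,
$$\chi=1\quad\text{and}\quad\|F-\mathbb E[\chi F]\|\le C\Lambda^2\le\Gamma/8\quad\text{for all monitored }F.\tag{19}$$

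The function $\chi$ is invariant under simultaneous conjugation of the $Y_e$, and $h$ is equivariant. By (b), both $\mathbb E[\chi(h_v-I)]$ and $\mathbb E[\chi\Delta_e]$ are multiples of $I$. Since $\operatorname{tr}(I-h_v)=\frac12\|h_v-I\|_F^2$,
$$\|\mathbb E[\chi(h_v-I)]\|\le\tfrac12\Gamma^2|\tau_v|^2\le\Gamma|\tau_v|/8 .\tag{20}$$
Define $\mu'$ by $\mathbb E[\chi\Delta_e]=(\mu'_e-\mu_e)I$. Then $\Phi_J-\mathbb E[\chi\Phi_J]$ is exactly $\Phi_J$ computed with $\mu'$. Thus (19) and (20) give the second part of (18), once the first part is known.

For the first part, let $H_e=h_{e^-}^\top h_{e^+}$. Then
$$r\mu'_e=\mathbb E[\chi\langle H_e,Y_e\rangle]+r\mu_e\mathbb E[1-\chi].$$
Let $Y^\circ$ be $Y$ with $Y_e$ replaced by $0$. Then $\|Y-Y^\circ\|_c\le\sqrt r\Lambda$. So if $\mathcal N_\mu(Y)\le0.6$, then $\mathcal N_\mu\le0.7$ on the segment from $Y$ to $Y^\circ$. In that case (12) gives $\|H_e(Y)-H_e(Y^\circ)\|_F\le2R\|Y_e\|_F$.

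The matrix $D=\chi(Y^\circ)(H_e(Y^\circ)-I)$ depends only on the other edges, and $\|D\|\le2\eta$. Separating the event $\mathcal N_\mu>0.6$, and then using (c), we obtain
$$r|\mu'_e-c_e|\le|\mathbb E\langle D,Y_e\rangle|+2Rr\Lambda^2c_e+Cr\Lambda\sqrt{c_e}\,N^{-100}\le Cr\eta\Lambda c_e .$$
The last inequality also uses $c_e\ge N^{-11}$ and $\eta\ge1/N$. This proves (18).

**Step 5: continuation.** For $\beta\in[0,1]$, the data $Y_e^\beta=(1-\beta)c_eI+\beta Y_e$ satisfy (a)–(c). At $\beta=0$, the choices $h=I$ and $\mu=c$ give $\mathcal N_\mu=0$. Also $\|Y^\beta-Y^{\beta'}\|_c\le2\Lambda\sqrt{rN}|\beta-\beta'|$ for every $\xi$. So a fixed small increase of $\beta$ changes any $\mathcal N_\mu$ by at most $1/4$.

Thus (18) at one value of $\beta$ gives the hypothesis of Step 4 at the next. The failure probability does not accumulate, because Step 4 restores (18) each time. After finitely many steps, (18) holds at $\beta=1$. With Step 1, this proves uniqueness, the rank statement and the bound on $\|H_{pq}-I\|$.

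**Step 6: linearization.** Let $\mu$ be the final centering, let $\chi$ be its cutoff, and put
$$G=h_p-I+\sum_e\nabla_e\phi\ \mathrm{sk}(Y_e).$$
We have $\theta_p=\sum_ec_e\nabla_e\phi\nabla_e\theta$, and $\sum_e\nabla_e\phi\,\mathrm{sk}(\dot Z_e)=0$ by (10). Hence, where $\mathcal N_\mu<1$,
$$\dot G=\theta_p(h_p-I)+\mathrm{sk}\sum_e\nabla_e\phi\Big[\dot Y_e-h_{e^-}\dot Y_eh_{e^+}^\top+(c_e-\mu_e)\nabla_e\theta-\theta_{e^-}\Delta_e+\Delta_e\theta_{e^+}\Big].$$
Bound the terms containing $\Delta_e$ by (17) for $J^1$. Bound the others by Cauchy–Schwarz, using $\|h_v-I\|\le\eta$, (12) and (18). The result is
$$\|\dot G\|_F\le C\eta\Lambda\sqrt{\mathcal R(p,q)}\,\|\dot Y\|_c .$$
Apply the Poincaré inequality to each entry of $\chi G$. This gives $\mathbb E\|\chi G-\mathbb E\chi G\|_F^2\le Cr^2\eta^2\Lambda^4\mathcal R(p,q)$. The derivative of $\chi$ contributes negligibly, since $\|G\|_F\le N$ and that derivative vanishes outside an event of probability $N^{-90}$.

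The skew sum in $G$ contributes nothing to $\mathbb E\chi G$, which is a multiple of $I$. So (20) gives $\|\mathbb E\chi G\|\le\Gamma^2\mathcal R(p,q)$. When $\chi=1$, the matrix in (4) is $G^\top$. On the complement it has Frobenius norm at most $N$. This proves (4). ∎

### A.3 Proof of Theorems 2.3 and 2.4

Write $x\lesssim y$ for $x\le C\ell^Cy$, with constants fixed before $C_0$. By (2), $s_p^{-1}\lesssim R$ for every island. So $\varepsilon\le1$ makes all islands larger than any power of $\ell$ that we need. Events of probability at most $N^{-80}$ contribute negligibly to the moments below, and we omit these contributions.

Two kinds of transformation act on the factors and noise of an island and preserve their law. One rotates all its factors. The other changes the sign of one line's factor and of the noise on that line.

**Lemma A.2.** *Under (P) or (D), an island with $s$ lines has vectors $\tilde w_a$, depending on its factors and noise, with the following properties.*

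*(i) $|\tilde w_a|\lesssim1$, and the map to $(\tilde w_a)_a$ has Lipschitz constant $\lesssim1$.*

*(ii) The map commutes with both kinds of transformation.*

*(iii) With probability at least $1-N^{-100}$, $(\tilde w_a)$ equals the chart up to one orthogonal matrix, and $\max_a|\tilde w_a-w_a|\lesssim s^{-1/2}$.*

*Proof.* It suffices to construct the map on an invariant event of that probability. We can then extend it by Kirszbraun's theorem, project each vector onto a ball, and average over the group of transformations. Let $W$ be the matrix of factors. The event includes $\max_a|w_a|^2\le C\ell$, and it includes
$$\Big\|\sum_ax_a(w_aw_a^\top-I)\Big\|\lesssim|x|\tag{21}$$
for the polynomially many fixed vectors $x$ used below.

Under (P), let $\Sigma$ be the average of $w_aw_a^\top$ over the larger side of the island. Up to rotation, the chart is $\tilde w_a=K_aw_a$, where $K_a=\Sigma^{-1/2}$ on that side and $K_a=\Sigma^{1/2}$ on the other. On the event, $\|K_a-I\|\lesssim s^{-1/2}$, and $K_a$ has Lipschitz constant $\lesssim s^{-1/2}$. This gives (i)–(iii).

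Under (D), write $M=P\circ WW^\top+M'$, where $\circ$ is the entrywise product and $M'$ comes from the noise. Let $\Psi_0=\operatorname{diag}(\psi_1)W$. Add to the event the Gaussian bounds $\|M'\|\lesssim s^{-1/2}$ and $\max_a|(M'\Psi_0)_a|\lesssim s^{-1}$. By (21), $\|\Psi_0^\top\Psi_0-I\|\lesssim s^{-1/2}$, and the rows of $M\Psi_0-\Psi_0$ have norm $\lesssim s^{-1}$.

Next we show that $M$ has a spectral gap. Let $\Pi$ project onto the eigenvectors $\psi_k$ of $P$ with eigenvalue above $\gamma=1/(C'\ell^2)$, where $C'$ is large. The entries of $P$ are at most $\ell/s$. So there are $\lesssim1$ such eigenvectors, and their entries are $\lesssim s^{-1/2}$. Applying (21) with $x_a=\psi_k(a)\psi_l(a)$ gives $\|\Pi\circ WW^\top\|-1\lesssim s^{-1/2}$. Now
$$P\preceq\ell^{-1}\psi_1\psi_1^\top+(1-\ell^{-1})\Pi+\gamma I,$$
and $(\psi_1\psi_1^\top)\circ WW^\top=\Psi_0\Psi_0^\top$ has rank $r$. By the Schur product theorem, $\lambda_{r+1}(M)\le1-1/(2\ell)$.

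It follows that the top $r$ eigenvalues of $M$ differ from $1$ by $\lesssim s^{-1/2}$. Let $\tilde\Psi$ be the polar factor of $\Psi\Psi^\top\Psi_0$, which is a rotation of $\Psi$. Davis–Kahan gives $\|\tilde\Psi-\Psi_0\|\lesssim s^{-1/2}$. The rows of $M$ have norm $\lesssim s^{-1/2}$, so the eigenvector equation shows that the rows of $\tilde\Psi-\Psi_0$ have norm $\lesssim s^{-1}$.

On the event, $M$ and $\Psi_0$ have Lipschitz constants $\lesssim s^{-1/2}$ in Frobenius norm. By Davis–Kahan, so does $\tilde\Psi$. Take $\tilde w_a=\tilde\Psi_a/\psi_1(a)$. ∎

**Applying Theorem 2.2.** The output does not depend on the rotations of the charts, so we may analyze $Y_e=\kappa_e\tilde w_e^-(\tilde w_e^+)^\top$. The factors and noise are a linear image, of norm $\lesssim1$, of a standard Gaussian vector. Also $\kappa_e^2\lesssim c_e$, and each $\tilde w$ enters at most two edges. This gives (a). Rotation equivariance gives the invariance in (b), and shows that $\mathbb EY_e=\tilde c_eI$ for some number $\tilde c_e$.

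Now fix $e$, and change the sign of its line at all sightings from $e^+$ onward. By (ii), this changes the sign of $Y_e$ and fixes every other $Y_f$. By (1), it multiplies the density by $\exp(-2\kappa_e\langle w_e^-,w_e^+\rangle)$. So the conditional mean of $Y_e$, given the configuration up to this sign change, is
$$Y_e\tanh\big(\kappa_e\langle w_e^-,w_e^+\rangle\big).$$
Its expected norm is $\lesssim\kappa_e^2\lesssim c_e$, which gives (c). The same identity holds for $\kappa_ew_e^-(w_e^+)^\top$, whose mean is $c_eI$. Subtracting the two and using (iii) gives $|\tilde c_e-c_e|\lesssim\sqrt R\,c_e$.

Discarding edges lowers each $1/\mathcal R(p,q)$ by at most $N^{-9}$. So the retained network, with conductances $\tilde c$, has the original resistances up to a relative error $\lesssim\sqrt R$. Theorem 2.2 applies to it with $\Lambda\lesssim1$.

Write $\mathcal R=\mathcal R(p,q)$, and let $f=\nabla\phi$ for the unit-current potential of the retained network. Then
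$$\sum_ec_ef_e^2\le(1+C\ell^C\sqrt R)\,\mathcal R,\qquad\max_e|f_e|\le2\mathcal R.\tag{22}$$
The sum $\sum_ef_e\,\mathrm{sk}(Y_e)$ has mean zero and Lipschitz constant $\lesssim\sqrt{\mathcal R}$. So (4) and the Poincaré inequality give $\mathbb E\|H_{pq}-I\|_F^2\lesssim\mathcal R$.

Between $p$ and $q$ the output is $\tilde w_i^\top H_{pq}\tilde w_j/\sqrt r$. By (iii) and (2), its mean squared error is $\lesssim\mathcal R$. This is the bound in Theorem 2.4.

**Proof of (6).** Let $\bar X$ be the conditional mean of $X=X_t(i,j)$ given all seen factors and all noise. The lines are independent, so $\mathbb E(X-\bar X)^2=1-\pi_i(t)\pi_j(t)$. Any estimator has risk $\mathbb E(X-\bar X)^2+\mathbb E(\hat X-\bar X)^2$.

The variable $\sqrt r\,\bar X$ is a combination, with coefficients in $[0,1]$, of at most four inner products of seen factors. Algorithm 1 replaces each $\langle w,w'\rangle$ by $\tilde w^\top H_{vv'}\tilde w'$, where $v$ and $v'$ are the islands involved. Hence $\mathbb E(\hat X-\bar X)^2\lesssim R$, which proves (6).

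**The constant in (5).** Assume (P). Define $K_a$ everywhere by first clipping the eigenvalues of $\Sigma$ to $[\frac12,2]$. Write $K_e^\pm$ for these matrices at the ends of $e$, and put $V_e=w_e^-(w_e^+)^\top$. With high probability, $\sum_ef_e\,\mathrm{sk}(Y_e)-\Xi_f$ equals
$$D=\sum_ef_e\kappa_e\,\mathrm{sk}\big(K_e^-V_eK_e^+-V_e\big).$$
We claim that $\mathbb E\|D\|_F^2\lesssim R\mathcal R$. By rotation symmetry $\mathbb ED=0$, so it suffices to bound the derivative of $D$ in a unit direction $\dot w$.

The terms containing $\dot V_e$ carry a factor $\|K_e^\pm-I\|\lesssim\sqrt R$. By (22) and Cauchy–Schwarz, they total $\lesssim\sqrt{R\mathcal R}$.

Since $\dot K_e^-$ is symmetric, the term containing it can be split as
$$\mathrm{sk}\big(\dot K_e^-V_eK_e^+\big)=\mathrm{sk}\big(\dot K_e^-V_e(K_e^+-I)\big)+\mathrm{sk}\big(\dot K_e^-(V_e-\rho_eI)\big).$$
We have $\sum_e\|\dot K_e^-\|^2\lesssim1$, so the first parts again total $\lesssim\sqrt{R\mathcal R}$.

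Group the second parts by the island $e^-$ and by whether the line is a row or a column. Within a group $g$, the matrix $\dot K_e^-$ has a common value $\dot K_g$. It multiplies $U_g=\sum_{e\in g}f_e\kappa_e(V_e-\rho_eI)$. The terms of $U_g$ are centered and come from distinct lines, so $\sum_g\mathbb E\|U_g\|_F^2\lesssim\mathcal R$. Also $\sum_g\|\dot K_g\|^2\lesssim R$, uniformly in $\dot w$. So these parts contribute $\lesssim R\mathcal R$ to the expected squared gradient.

The terms containing $\dot K_e^+$ are handled in the same way. The Poincaré inequality proves the claim.

Combining the claim with (4) gives $\mathbb E\|H_{pq}-I-\Xi_f\|_F^2\lesssim R\mathcal R$. Expanding $\sqrt r\,\hat X=w_i^\top K_iH_{pq}K_jw_j$, we obtain
$$\sqrt r\,(\hat X-X)=w_i^\top\Xi_fw_j+w_i^\top(K_i-I)w_j+w_i^\top(K_j-I)w_j+\mathrm{rem},$$
with $\mathbb E\,\mathrm{rem}^2\lesssim R\mathcal R$.

By Lemma A.1 and (22), the first term has second moment at most $\nu(1+C\ell^C\sqrt R)\mathcal R$. The vector $w_j$ is independent of the factors of island $p$, and $\mathbb E\|K_i-I\|^4\le C(r/s_p)^2$. So the second term has second moment at most $Cr^2/s_p$. Likewise the third has second moment at most $Cr^2/s_q$. Dividing by $\sqrt r$ and using the triangle inequality gives (5). ∎

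### A.4 Proof of Theorem 3.1

Let $Q_t$ and $Q_t^*$ be the parts of $\hat M_t$ and $X_t$ in the two off-diagonal blocks. Fix $0<t<L$, and replace $Q_t$ by $(1-\delta)Q_t$ for a small $\delta>0$. The data term in (8) does not change. The new frame is a convex combination of $\hat M_t$ and a copy with some rows and columns negated, so its nuclear norm does not increase.

By optimality, the temporal penalty cannot decrease. Hence $\langle Q_t,Q_{t+1}-2Q_t+Q_{t-1}\rangle\ge0$. With $a_t=\|Q_t\|_F^2$, this gives
$$a_{t+1}-2a_t+a_{t-1}\ge\|Q_{t+1}-Q_t\|_F^2 .$$

We may assume that $L$ is large. Let $b=\lceil L^{1/3}\rceil$, $g=b^2$ and $A=\sum_{0<t<L}a_t$. Take a nonnegative weight that vanishes for $t\le1$ and $t\ge L-1$, equals $1$ on $[g,L-g]$, and has second differences $O(g^{-2})$. Multiplying by this weight and summing by parts gives
$$\sum_{g\le t\le L-g}\|Q_{t+1}-Q_t\|_F^2\le CA/g^2 .$$

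Cut $[g,L-g]$ into intervals of lengths between $b$ and $2b$. Let a bar denote averaging within these intervals. Then $\sum_{g\le t\le L-g}\|Q_t-\bar Q_t\|_F^2\le Cb^2A/g^2$. Consequently $\sum_{0<t<L}\langle Q_t,Q_t^*\rangle\le\sqrt A\,U$, where
$$U^2=C\Big(\sum_{t\notin[g,L-g]}\|Q^*_t\|_F^2+\frac{b^2}{g^2}\sum_t\|Q_t^*\|_F^2+\sum_{t\in[g,L-g]}\|\bar Q_t^*\|_F^2\Big)$$
and all sums are over $0<t<L$. It follows that
$$\sum_t\|Q_t-Q_t^*\|_F^2\ge\sum_t\|Q^*_t\|_F^2-U^2 .$$

Each hidden entry of $Q_t^*$ has variance one, and each entry of $\bar Q^*_t$ has variance at most $2/(b(1-\rho^2))$. So $\mathbb EU^2$, divided by the number of hidden pixels, is at most
$$C\Big(\frac gL+\frac{b^2}{g^2}+\frac1{b(1-\rho)}\Big)\le\frac{CL^{-1/3}}{1-\rho}.\qquad∎$$

## References

1. H. Sun, Z. Hua, J. Ren, S. Zou, Y. Sun and Y. Chen. Matrix completion methods for the total electron content video reconstruction. arXiv:2012.01618.
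2. T. Hastie, R. Mazumder, J. D. Lee and R. Zadeh. Matrix completion and low-rank SVD via fast alternating least squares. *J. Mach. Learn. Res.*, 2015.
3. L. Xu and M. A. Davenport. Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. arXiv:1610.09420.
4. Z. Chen, Y. Yang and F. Yao. Dynamic matrix recovery. arXiv:2305.10524.
5. B. Lois and N. Vaswani. Online matrix completion and online robust PCA. arXiv:1503.03525.
6. F. J. Király, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 2015.
7. S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079.
8. H. Lee, R. Mazumder, Q. Song and J. Honorio. Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.
9. Y. Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. Preprint, 2024.
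10. A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.
11. K. N. Chaudhury, Y. Khoo and A. Singer. Global registration of multiple point clouds using semidefinite programming. *SIAM J. Optim.*, 2015.
12. P. Barooah and J. P. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Syst. Mag.*, 2007.
13. N. Boumal, A. Singer, P.-A. Absil and V. D. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference*, 2014.
14. Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.
15. C. Gao and A. Y. Zhang. SDP achieves exact minimax optimality in phase synchronization. *IEEE Trans. Inform. Theory*, 2022.
16. A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.
17. E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
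18. C. Garban and T. Spencer. Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*, 2022.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018; S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
20. K. Uhlenbeck. Connections with $L^p$ bounds on curvature. *Comm. Math. Phys.*, 1982.
21. H. C. Wente. An existence theorem for surfaces of constant mean curvature. *J. Math. Anal. Appl.*, 1969.
22. A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian and Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. *SODA*, 2025.
23. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
24. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
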